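\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\f}{\mathbf f}
\newcommand{\mb}{\overline m}

\title{Square-Root Communication for Modular Subset Selection:\\
Tight Asymptotic Bounds at Fixed Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsf{ModularSubsetSelection} (MSS)~\cite{arcolezi} estimates frequencies over a domain of size $k$ under $\varepsilon$-local differential privacy. It applies \textsf{SubsetSelection} (SS) to the residue of the input modulo one of several pairwise-coprime moduli, and was reported to save up to half of the $\Theta(k)$ bits of SS. We determine how far the choice of moduli can reduce this cost, for fixed $\varepsilon$ and $k\to\infty$. With primes placed at doubly exponentially growing scales, the unchanged MSS randomizer and an unbiased decoder attain $1+o(1)$ times the mean squared error of SS using
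\[
O\bigl(\sqrt{k\log k\,\log\log k}\bigr)
\]
expected bits per user. This order is optimal even if any constant-factor loss in error is allowed, provided that the estimator is unbiased or there are at least $k^4$ users. Under the same proviso, the optimal cost at error factor $W\in[2,k^{1/20}]$ is $\Theta\bigl(\sqrt{k\log k\,\log(\log k/\log W)}\bigr)$. For fixed $W>1$, sampling the modulus non-uniformly lowers the optimum to $\Theta(\sqrt{k\log k})$, and also dropping coprimality lowers it to $\Theta(\sqrt k)$.
\end{abstract}

\section{Introduction}

Telemetry systems such as RAPPOR~\cite{rappor} collect population statistics from users who do not trust the collector. In the \emph{local model} of differential privacy (LDP)~\cite{klnrs}, each user releases only a randomized report. The randomizer $\mathcal M$ is $\varepsilon$-LDP if
\[
\Pr[\mathcal M(x)=y]\le e^\varepsilon\Pr[\mathcal M(x')=y]\qquad\text{for all }x,x',y.
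\]
Arcolezi~\cite{arcolezi} proposed \textsf{ModularSubsetSelection} (MSS) to balance four costs in this model: utility, communication, server runtime and attackability. An MSS user picks one of $\ell$ pairwise-coprime moduli uniformly at random, reduces the input modulo it, and runs \textsf{SubsetSelection} (SS)~\cite{wang,yebarg} on the residue. Small moduli give short reports but make the histogram harder to recover. In~\cite{arcolezi} the moduli come from a randomized search, which saves up to half of the bits of SS in experiments. We ask what the best possible moduli achieve.

\paragraph{Problem Statement.}
There are $n$ users with inputs in $[k]=\{0,\dots,k-1\}$ and empirical histogram $\f$. The error of an estimate $\hat\f$ is $\MSE=\max\frac1k\E\|\hat\f-\f\|_2^2$, where the maximum is over datasets. For fixed $\varepsilon$ and $k\to\infty$, SS has $\MSE=(1+o(1))V/n$ with $V=4e^\varepsilon/(e^\varepsilon-1)^2$. We call $n\cdot\MSE/V$ the \emph{\textbf{overhead}} of a protocol. The goal is to minimize the expected report length of MSS, counted as in~\cite[Eq.~(2)]{arcolezi}, subject to overhead at most $W$.

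\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Protocol}&\textbf{Moduli}&\textbf{Index}&\textbf{Expected bits}\\
\midrule
SS~\cite{wang,yebarg}&$k$ alone&none&$\Theta(k)$\\
MSS, best moduli (this work)&coprime&uniform&$\Theta(\sqrt{k\log k\log\log k})$\\
Weighted MSS (this work)&coprime&any law&$\Theta(\sqrt{k\log k})$\\
Unrestricted MSS (this work)&arbitrary&any law&$\Theta(\sqrt k)$\\
\bottomrule
\end{tabular}
\caption{Communication at fixed $\varepsilon$ and fixed overhead $W>1$, as $k\to\infty$. Upper bounds use an unbiased estimator and hold for all $n$. Lower bounds hold for all unbiased estimators, and for all estimators when $n\ge k^4$.}
\label{tab}
\end{table}

\paragraph{Related work.}
The error of SS is optimal~\cite{yebarg,pan}. Other constructions reach or approach it with $O(\log k)$ bits, including \textsf{ProjectiveGeometryResponse} (PGR)~\cite{pgr} and the recent schemes of Pan~\cite{pan}. Reports can also be compressed with pseudorandom seeds~\cite{ft}. These results do not say what residues can achieve. Residue histograms appear in the CR-precis sketch~\cite{crprecis}, a structure due to Gasieniec and Muthukrishnan, whose collision count we reuse. The Gram matrix of MSS is a weighted version of the large sieve matrix studied by Ramar\'e~\cite{ramare} and by Boca and Radziwi\l\l~\cite{boca}. Ramar\'e showed that almost all of its eigenvalues cluster once the range of moduli is much larger than $\sqrt k$. The MSE depends on the sum of the reciprocals of \emph{all} eigenvalues, so our work concerns the exceptional ones.

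\paragraph{Our Contributions.}
Fix $\varepsilon$ and let $k\to\infty$. We show that there are primes below $k$ for which MSS has overhead $1+o(1)$ and sends $O(\sqrt{k\log k\log\log k})$ bits in expectation (Theorem~\ref{thm:upper}). We prove a matching lower bound for unbiased estimators, and for all estimators when $n\ge k^4$ (Theorem~\ref{thm:lower}). In that setting the optimal cost at overhead $W\in[2,k^{1/20}]$ is
\[
\boxed{\;\Theta(\Phi(W)),\qquad \Phi(W)=\sqrt{k\,\log k\,\log\frac{\log k}{\log W}}\;}
\]
Table~\ref{tab} traces each logarithmic factor to one design choice of MSS.

Both bounds come from the same observation. Residues modulo $m$ reveal the Fourier transform of $\f$ at the multiples of $1/m$. Moduli up to $R\sqrt k$ leave gaps around fractions with small denominators, and these gaps hide a fraction of about $R^{-2}$ of all directions. Larger moduli must fill the gaps, but since few directions are hidden, those moduli can be used rarely. Up to constants in the exponents, each additional $\Theta(k)$ in the sum of the moduli squares $R$. Thus $\Theta(\log\log k)$ scales are necessary and sufficient.

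\paragraph{Comparison with \textsf{ProjectiveGeometryResponse}.}
Our moduli improve the cost of MSS almost quadratically. The lower bound shows that, in its setting, no choice of moduli reaches the logarithmic cost of PGR. That bound concerns the mean modulus and holds for any finite-output LDP randomizers applied to the residues. It becomes a bound on bits when SS subsets are sent explicitly, as in MSS. Our constants are large, and we claim no gain at the domain sizes tested in~\cite{arcolezi}.

\section{Preliminaries}

Throughout, $\varepsilon>0$ is fixed, $k$ is sufficiently large, and $\log$ is the natural logarithm. The constants $c,C>0$ may change between lines. They, and all implied constants, depend only on $\varepsilon$ unless indicated.

\begin{definition}[Residue protocol]
A \emph{design} consists of distinct moduli $m_0,\dots,m_{\ell-1}\ge2$ and a probability vector $(w_j)$. It is \emph{uniform} if $w_j=1/\ell$, and \emph{coprime} if the moduli are pairwise coprime. Its \emph{mean modulus} is $\mb=\sum_jw_jm_j$ and its \emph{total size} is $T=\sum_jm_j$. In a \emph{residue protocol}, each user independently draws $J\sim w$ and sends $J$ together with $\mathcal M_J(x\bmod m_J)$, where each $\mathcal M_j$ is $\varepsilon$-LDP with finitely many outputs. The server may use any estimator.
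\end{definition}

MSS is the case of a uniform coprime design with SS randomizers. SS on $[m_j]$ outputs a subset of size $\omega_j=\lfloor m_j/(e^\varepsilon+1)\rceil$. By Stirling's formula and Jensen's inequality, the expected report length is
\begin{equation}\label{eq:bits}
\lceil\log_2\ell\rceil+\sum_jw_j\Bigl\lceil\log_2\binom{m_j}{\omega_j}\Bigr\rceil
=\log_2\ell+H_2\Bigl(\frac1{e^\varepsilon+1}\Bigr)\mb+O(\log\mb),
\end{equation}
where $H_2$ is the binary entropy. We therefore state our theorems in terms of $\mb$.

\paragraph{Gram matrices.}
Let $A_m[a,x]=\mathbf 1\{x\bmod m=a\}$ and $B_m=A_m^\top A_m$. A design has Gram matrix $G=\sum_jw_jB_{m_j}$, with $\Tr G=k$. For $h\in\mathbb C^k$ put $F_h(\theta)=\sum_xh_xe^{2\pi ix\theta}$. Parseval's identity on $\mathbb Z/m\mathbb Z$ and on $\mathbb R/\mathbb Z$ gives
\begin{equation}\label{eq:fourier}
h^*B_mh=\frac1m\sum_{b=0}^{m-1}|F_h(b/m)|^2,\qquad
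\|F_h\|_{L^2}=\|h\|,\qquad \|F_h^{(r)}\|_{L^2}\le(2\pi k)^r\|h\|.
\end{equation}

\paragraph{Counting small eigenvalues.}
For a Hermitian $k\times k$ matrix $H$, let $N(H,s)$ be the fraction of its eigenvalues that are below $s$. Let $\Delta(H)$ be the average of $\max(1-\lambda,0)$ over its eigenvalues $\lambda$. Both are nonincreasing in the semidefinite order, and $\Delta((1-\eta)H)\le\eta+\Delta(H)$ for $\eta\in[0,1]$. If $s_0,\dots,s_{L+1}>0$ and $G\succeq s_{L+1}I$, then
\begin{equation}\label{eq:ladder}
\tau(G):=\frac1k\Tr G^{-1}\le1+\frac{\Delta(G)}{s_0}+\sum_{i=0}^{L}\frac{N(G,s_i)}{s_{i+1}}.
\end{equation}
Indeed, an eigenvalue $\lambda\ge s_0$ has $1/\lambda\le1+\max(1-\lambda,0)/s_0$, and every other eigenvalue lies in some $[s_{i+1},s_i)$.

\paragraph{Primes and fractions.}
We use the prime number theorem freely. The set $\mathcal F_Q$ of reduced fractions modulo $1$ with denominator at most $Q$ has at least $Q^2/4$ elements, at mutual distance at least $Q^{-2}$. Neighbors $a/q<a'/q'$ satisfy $a'q-aq'=1$ and $q+q'>Q$.

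\paragraph{Information inequalities.}
Consider a model on a finite sample space whose probabilities are positive and smooth in $\xi\in[-\gamma,\gamma]$, with Fisher information at most $\mathcal J$. By the Cram\'er--Rao inequality, an unbiased estimator of $\xi$ has variance at least $1/\mathcal J$. By the van Trees inequality~\cite{gill}, any estimator has squared error at least $1/(\mathcal J+\pi^2/\gamma^2)$ on average under the prior density $\gamma^{-1}\cos^2(\pi\xi/2\gamma)$.

\section{Multiscale Modular Subset Selection}

\subsection{User-Side Obfuscation}

We keep the randomizer of~\cite[Algorithm~1]{arcolezi}. Given $J=j$, the user reports a set $Z\subseteq[m_j]$ of size $\omega_j$. It contains the true residue with probability $p_j=\omega_je^\varepsilon/(\omega_je^\varepsilon+m_j-\omega_j)$, and its other elements are uniform. Each false residue appears with probability $q_j=(\omega_j-p_j)/(m_j-1)$. SS is $\varepsilon$-LDP and $J$ is independent of the input, so the report is $\varepsilon$-LDP for every design.

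\subsection{Server-Side Estimation}

The server turns a report $(j,Z)$ into the vector $\mathbf s=(\mathbf 1_Z-q_j\mathbf 1)/(p_j-q_j)$ and outputs
\begin{equation}\label{eq:decoder}
\hat\f=G^{-1}\,\frac1n\sum_{i=1}^nA_{m_{J_i}}^\top\mathbf s^{(i)}.
\end{equation}
This is a least-squares decoder like that of~\cite{arcolezi}. It normalizes by the expected number of users per modulus, so it stays unbiased even if some moduli receive no reports.

\begin{theorem}[Worst-case MSE]\label{thm:mse}
Suppose that $G$ is invertible, $\ell\le k/4$, and all moduli are at least $\sqrt k$. For every $n$, the estimator~\eqref{eq:decoder} is unbiased and has overhead at most
\[
1+O\bigl(\tau(G)-1+\ell/k+k^{-1/2}\bigr).
\]
\end{theorem}

\begin{proof}
Fix an input $x$, condition on $J=j$, and write $r=x\bmod m_j$. Then $\E\mathbf s=e_r$ and $A_{m_j}^\top e_r=B_{m_j}e_x$. Averaging over $j$ gives $\E[G^{-1}A_{m_J}^\top\mathbf s]=e_x$, which proves unbiasedness. By independence, $nk\cdot\MSE\le\max_x\E\|G^{-1}A_{m_J}^\top\mathbf s\|^2$.

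The matrix $S_j=\E[\mathbf s\mathbf s^\top\mid J=j]$ is invariant under permutations fixing $r$. On zero-sum vectors that vanish at $r$, it therefore acts as the scalar
\[
\frac{\Pr[a\in Z,\ b\notin Z]}{(p_j-q_j)^2}
=\frac{\rho(1-\rho)}{(1/2-\rho)^2}+O(1/m_j)=V+O(k^{-1/2}),
\]
where $a,b,r$ are distinct and $\rho=1/(e^\varepsilon+1)$. The orthogonal complement of these vectors is spanned by $e_r$ and $\mathbf 1$. There $S_j$ has norm $O(1)$, because $|\mathbf s_r|=O(1)$ and $\sum_a\mathbf s_a=1$. Hence $S_j\preceq vI+C\Pi_j$, with $v=V+O(k^{-1/2})$ and $\Pi_j$ a projection of rank two. It follows that
\[
\E\|G^{-1}A_{m_J}^\top\mathbf s\|^2\le v\Tr G^{-1}+C\Tr(G^{-1}Y),\qquad
Y=G^{-1/2}\Bigl(\sum_jw_jA_{m_j}^\top\Pi_jA_{m_j}\Bigr)G^{-1/2}.
\]
We have $0\preceq Y\preceq I$ and $\operatorname{rank}Y\le2\ell$. So $\Tr(G^{-1}Y)$ is at most the sum of the $2\ell$ largest eigenvalues of $G^{-1}$. By Cauchy--Schwarz and $\Tr G=k$, the other eigenvalues sum to at least $(k-2\ell)^2/k\ge k-4\ell$. Thus $\Tr(G^{-1}Y)\le k(\tau(G)-1)+4\ell$. Since $\tau(G)\ge1$, the claim follows.
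\end{proof}

\section{Analysis of Multiscale MSS}

It remains to make $\tau(G)$ close to $1$ while keeping $\mb$ small. We use three kinds of moduli. A \emph{band} controls most eigenvalues, two \emph{anchors} control the smallest, and thin \emph{layers} control those in between.

\subsection{Bands, Anchors and Layers}

Let $\mathcal P(M)$ be the set of primes in $(M,2M]$. The first lemma is a variant of the clustering result of~\cite{ramare}.

\begin{lemma}[Bands]\label{lem:band}
Let $\sqrt k\le M\le k$. Let $H$ be the average of $B_m$ over either
\begin{enumerate}
\item[(i)] $m\in\mathcal P(M)$, with $\mu=M^2/(k\log k)$; or
\item[(ii)] all integers $m\in(M,2M]$, with $M$ an integer and $\mu=M^2/k$.
\end{enumerate}
If $\mu\ge1$, then $N(H,1/2)=O(1/\mu)$ and $\Delta(H)=O(\mu^{-1/4})$.
\end{lemma}

\begin{proof}
(i) Two distinct inputs agree modulo at most one prime of $\mathcal P=\mathcal P(M)$. Hence the entries of $H-I$ are $0$ or $1/|\mathcal P|$, and each row has at most $|\mathcal P|k/M$ nonzero entries. The average of $(\lambda-1)^2$ over the eigenvalues of $H$ is therefore at most $k/(M|\mathcal P|)=O(1/\mu)$, which gives both bounds. Part (ii) is proved in Appendix~\ref{app:band}.
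\end{proof}

\begin{lemma}[Anchors]\label{lem:anchor}
If $a\in[0.7k,0.8k]$ and $a'\in[0.9k,0.95k]$ are primes, then $B_a+B_{a'}\succeq I/3$.
\end{lemma}

\begin{proof}
Every $y\in[k-a',a')$ is alone in its class modulo $a'$. Every other $x\in[k]$ shares its class modulo $a$ with exactly one element $y=x\pm a$. This partner lies in $[k-a',a')$, and distinct $x$ have distinct partners. Summing $|h_x|^2\le2|h_x+h_y|^2+2|h_y|^2$ gives $\|h\|^2\le2h^*B_ah+3h^*B_{a'}h$.
\end{proof}

A whole band of primes has total size $\Theta(\mu k)$. The key step is that a subset of total size $O(k)$, however large $\mu$ is, controls almost as many eigenvalues.

\begin{lemma}[Thin layers]\label{lem:layer}
There are absolute constants $c,C$ with the following property. Let $\sqrt k\le M\le k^{0.9}$ and $\mu=M^2/(k\log k)$, and let $u$ be an integer with $1\le u\le\mu/C$. Then some $\mathcal S\subseteq\mathcal P(M)$ satisfies
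\[
\sum_{p\in\mathcal S}p\le Cuk,\qquad
N\Bigl(\sum_{p\in\mathcal S}B_p,\ c\,\frac{uk}{M}\,\mu^{-0.1}\Bigr)\le C\mu^{-0.9}.
\]
\end{lemma}

The proof, by random sampling, is in Appendix~\ref{app:layer}.

\subsection{Moduli Selection and Communication Cost}

The construction has parameters $t$, $\mu_1$ and $u_1$. The design is uniform on the union of the following sets of primes.

\paragraph{Step 1: Band.} Take $\mathcal P(M_0)$ with $M_0=\sqrt{tk\log k}$. It has $\ell_0=\Theta(\sqrt{tk/\log k})$ elements and total size $O(tk)$.

\paragraph{Step 2: Layers.} Set $\mu_{i+1}=\mu_i^{1.1}$, stopping at the first $L$ with $\mu_L\ge k^{0.6}$. Set $u_i=1$ for $i\ge2$. For $1\le i\le L$, take the set $\mathcal S_i$ of Lemma~\ref{lem:layer} with $M_i=\sqrt{\mu_ik\log k}$ and $u=u_i$.

\paragraph{Step 3: Anchors.} Take two primes as in Lemma~\ref{lem:anchor}.

\begin{theorem}[Achievable cost of MSS]\label{thm:upper}
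Fix $\varepsilon$ and let $k$ be large. With the unbiased decoder~\eqref{eq:decoder}, the following hold for every $n$.
\begin{enumerate}
\item[(a)] Some uniform design of primes below $k$ has $\mb=O(\sqrt{k\log k\log\log k})$ and overhead at most $1+O((\log\log k)^{-0.06})$.
\item[(b)] For each $W\in[2,k^{1/20}]$, some such design has $\mb=O(\Phi(W))$ and overhead at most $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $t=u_1=\lceil\log\log k\rceil$ and $\mu_1=t^{2.4}$. Lemma~\ref{lem:layer} applies because $\mu_i/u_i\to\infty$ and $\mu_L\le k^{0.66}$. Since $L=O(t)$, we have $T=O(tk)$ and
\begin{equation}\label{eq:mean}
\mb\le T/\ell_0=O(\sqrt{tk\log k}).
\end{equation}
Also $|\mathcal S_i|\le Cu_ik/M_i=O(\ell_0u_i(t\mu_i)^{-1/2})$, so $\ell=(1+O(t^{-0.7}))\ell_0=O(\sqrt k)$.

Let $H$ be the band average. From $G\succeq(\ell_0/\ell)H$ and Lemma~\ref{lem:band} we get $\Delta(G)=O(t^{-1/4})$ and $N(G,s_0)=O(1/t)$ for $s_0=1/4$. From $G\succeq\ell^{-1}\sum_{p\in\mathcal S_i}B_p$ we get
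\begin{equation}\label{eq:levels}
N(G,s_i)=O(\mu_i^{-0.9})\quad\text{for}\quad s_i=c\,u_i\,t^{-1/2}\mu_i^{-0.6}\qquad(1\le i\le L).
\end{equation}
Each of these bounds uses one layer only, so overlaps between layers are harmless. The anchors give $G\succeq s_{L+1}I$ with $s_{L+1}=1/(3\ell)$. Now $s_1=ct^{-0.94}$ and $\mu_{i+1}^{0.6}=\mu_i^{0.66}$, so~\eqref{eq:ladder} yields
\[
\tau(G)-1=O\Bigl(t^{-1/4}+t^{-0.06}+t^{1/2}\sum_{i\ge1}\mu_i^{-0.24}+\ell\,k^{-0.54}\Bigr).
\]
The series is $O(\mu_1^{-0.24})=O(t^{-0.576})$. Hence $\tau(G)=1+O(t^{-0.06})$, and Theorem~\ref{thm:mse} applies.

(b) If $W\le\log k$, then $\log(\log k/\log W)\ge\frac12\log\log k$ and part (a) suffices. Otherwise take $t=\lceil\log(\log k/\log W)\rceil$, $\mu_1=W$ and $u_1=1$. Again $L=O(t)$ and $\ell=(1+o(1))\ell_0$, so \eqref{eq:mean} and~\eqref{eq:levels} hold. Apply~\eqref{eq:ladder} starting from $s_1$, and use $\Delta(G)\le1$. This gives $\tau(G)=O(t^{1/2}W^{0.6})$, which is $o(W)$ because $t=O(\log W)$ and $W\to\infty$. Theorem~\ref{thm:mse} completes the proof.
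\end{proof}

\subsection{Non-Uniform Sampling of the Modulus}

When the weights are free, whole bands with small weights can replace the thin layers.

\begin{theorem}[Weighted designs]\label{thm:weighted}
Fix $\varepsilon$ and $W>1$, and let $k$ be large. With SS randomizers and the decoder~\eqref{eq:decoder}, overhead at most $W$ is attained for every $n$ by a coprime design with $\mb=O_W(\sqrt{k\log k})$, and by an unrestricted design with $\mb=O_W(\sqrt k)$. Both designs are explicit and use moduli below $k$.
\end{theorem}

\begin{proof}
Let $t\ge4$ be a constant. In the first case use prime bands and $M_0=\sqrt{tk\log k}$. In the second use integer bands and $M_0=\lceil\sqrt{tk}\rceil$. Take the bands at $M_i=2^iM_0$, up to the first $L$ with $M_L\ge k^{0.8}$. Spread weight $\eta_i=t^{-1/2}3^{-i}$ evenly over band $i\ge1$, and give each anchor weight $k^{-1/2}$. Spread the remaining weight, which is at least $1-t^{-1/2}$, evenly over band $0$. Then $\mb=O(M_0)$ and $\ell=O(k^{0.8})$.

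Put $s_0=1/4$, $s_i=\eta_i/2$ for $1\le i\le L$, and $s_{L+1}=k^{-1/2}/3$. Lemma~\ref{lem:band} gives $\Delta(G)=O(t^{-1/4})$ and $N(G,s_i)=O(t^{-1}4^{-i})$ for $0\le i\le L$. By~\eqref{eq:ladder},
\[
\tau(G)-1=O\Bigl(t^{-1/4}+t^{-1/2}\sum_{i\ge0}(3/4)^i+k^{-0.1}\log k\Bigr).
\]
Choose $t$ large in terms of $W$ and apply Theorem~\ref{thm:mse}.
\end{proof}

\subsection{Server-Side Cost and Data Reconstruction Attack}

\paragraph{Decoding.}
The designs of Theorem~\ref{thm:upper} have many moduli, but they can be decoded quickly. After one pass over the reports, let the polynomial $y_j(z)$ have as coefficients the sum of the vectors $\mathbf s$ in block $j$. The sum in~\eqref{eq:decoder} consists of the first $k$ coefficients of $\sum_jy_j(z)/(1-z^{m_j})$. Adding these fractions along a binary tree with FFT multiplication, and then dividing power series, takes $O(T\log^2T)$ operations. The matrix $G$ is positive definite and Toeplitz. Its first row takes $O(k\log k)$ operations to form, and the linear system takes $O(k\log^2k)$ to solve~\cite{ammar}. Since $T=O(k\log\log k)$, decoding after aggregation takes $O(k\log^3k)$ operations in exact arithmetic.

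\paragraph{Attackability.}
Under a uniform prior, the best guess of $x$ from one report succeeds with probability $\frac1k\sum_y\max_x\Pr[y\mid x]=\frac1k\sum_jw_jp_jm_j/\omega_j$, as in~\cite[Table~1]{arcolezi}. For all our designs this is $(1+O(k^{-1/2}))(e^\varepsilon+1)/(2k)$, asymptotically the same as for SS.

\section{Lower Bounds}

Call a residue protocol \emph{$W$-accurate} if its overhead is at most $W$ and either its estimator is unbiased or $n\ge k^4$. Some condition of this kind is needed, since the estimate $\hat\f=0$ has overhead at most $1$ when $n\le Vk$.

\subsection{Hidden Subspaces}

A subspace $U\subseteq\mathbb C^k$ is \emph{hidden up to $M'$} if every $h\in U$ satisfies $\sum_xh_x=0$, and $h^*B_{m_j}h\le\|h\|^2/k$ for all $m_j\le M'$. We bound the trace of the Fisher information, as in~\cite{barnes}, but only on $U$.

\begin{lemma}[Cost of a hidden subspace]\label{lem:hidden}
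Let $W\ge1$ and $M'\le k$. If a $W$-accurate residue protocol has a subspace of dimension $D$ hidden up to $M'$, then $\mb\ge c\,(D/k)^2M'/W$.
\end{lemma}

\begin{proof}
Let $P(y)$ be the probability of a possible report $y$ under a uniform input. Put $g_y(x)=\Pr[y\mid x]/P(y)\in[e^{-\varepsilon},e^\varepsilon]$ and $\mathcal I=\sum_yP(y)g_yg_y^\top$. At any input distribution, $y$ has probability at least $e^{-\varepsilon}P(y)$. So the Fisher information of one report in a real zero-sum direction $v$ is at most $e^\varepsilon v^\top\mathcal Iv$.

Let $\Pi$ be the projection onto the hidden subspace $U$. We always have $\|\Pi g_y\|^2\le e^{2\varepsilon}k$. If $y$ uses a modulus $m\le M'$, then $g_y$ depends only on $x\bmod m$. In that case $|\langle g_y,h\rangle|\le e^\varepsilon\sqrt m\,\|A_mh\|\le e^\varepsilon\|h\|$ for $h\in U$, so $\|\Pi g_y\|^2\le e^{2\varepsilon}$. By Markov's inequality, the moduli above $M'$ have total weight at most $\mb/M'$. Therefore
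\[
\Tr(\Pi\mathcal I)\le e^{2\varepsilon}(1+k\mb/M')\le2e^{2\varepsilon}k\mb/M'.
\]
Compress $\mathcal I$ to the zero-sum vectors. Let $\lambda_1,\dots,\lambda_D$ be its smallest eigenvalues there, with real orthonormal eigenvectors $v_i$. By the Ky Fan minimum principle, $\sum_i\lambda_i\le\Tr(\Pi\mathcal I)$.

Draw the inputs independently from $\boldsymbol\rho_\xi=\mathbf 1/k+\sum_i\xi_iv_i$, where $|\xi_i|\le\gamma=k^{-3/2}/2$. This is a probability vector, since $\|\xi\|_2\le1/(2k)$. Regard $\langle v_i,\hat\f\rangle$ as an estimator of $\xi_i$. If $\hat\f$ is unbiased, so is this estimator, and we apply Cram\'er--Rao at $\xi=0$. If $n\ge k^4$, we give the $\xi_i$ independent cosine-squared priors and apply van Trees to each one conditionally on the others, using $\pi^2/\gamma^2\le40n/k$. In both cases, Bessel's inequality and Cauchy--Schwarz give
\[
n\,\E\|\hat\f-\boldsymbol\rho_\xi\|^2\ge\sum_{i=1}^D\frac1{e^\varepsilon\lambda_i+40/k}
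\ge\frac{D^2}{e^\varepsilon\sum_i\lambda_i+40}\ge\frac{cD^2M'}{k\mb}.
\]
Since $\E\|\f-\boldsymbol\rho_\xi\|^2\le1/n$, the left side is at most $2kVW+2\le CkW$.
\end{proof}

The next lemma shows that the gaps left by small moduli survive until the larger moduli sum to a constant fraction of $k$. It uses sequences with concentrated spectrum, in the spirit of Slepian~\cite{slepian}.

\begin{lemma}[Persistent gaps]\label{lem:gaps}
Let $\sqrt k\le M\le k^{2/3}$ and $M\le M'\le k$. If the moduli in $(M,M']$ sum to at most $k/100$, then some subspace of dimension at least $ck^2/(M^2\log k)$ is hidden up to $M'$.
\end{lemma}

\begin{proof}
\emph{A taper.} Set $r=\lceil3\log_2k\rceil$, $z=\lfloor k/(4r)\rfloor$ and $\delta=1/z$, so that $\delta k=\Theta(\log k)$. Let $\psi$ be the indicator of $[k-r(z-1)]$ convolved $r$ times with the uniform distribution on $[z]$. Then $\psi$ is supported in $[k]$, takes values in $[0,1]$, and equals $1$ at $k/2$ or more points. If $\theta$ has distance at least $\delta$ from the integers, then $|F_\psi(\theta)|\le k(2z\delta)^{-r}\le k^{-2}$.

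\emph{Concentration near small denominators.} Let $Q=\lfloor1/(4\delta M)\rfloor$, which tends to infinity, and let $\phi=|\mathcal F_Q|\ge Q^2/4$. The points of $\mathcal F_Q$ are separated by at least $16\delta^2M^2>2\delta$. So the set $\mathcal D$ of multiples of $1/k$ within $\delta$ of $\mathcal F_Q$ has size $d\ge\phi\delta k$.

Let $\Psi$ be the $k\times d$ matrix with entries $k^{-1/2}\psi(x)e^{-2\pi i\alpha x}$, for $x\in[k]$ and $\alpha\in\mathcal D$. Its singular values are at most $1$ and their squares sum to at least $d/2$. Hence at least $d/3$ of them are at least $1/2$. Let $U_0$ be the span of the corresponding left singular vectors. Each $h\in U_0$ equals $\Psi\beta$ with $\|\beta\|\le2\|h\|$. Thus
\begin{equation}\label{eq:leak}
|F_h(\theta)|=k^{-1/2}\Bigl|\sum_{\alpha\in\mathcal D}\beta_\alpha F_\psi(\theta-\alpha)\Bigr|\le2k^{-2}\|h\|
\qquad\text{if }\operatorname{dist}(\theta,\mathcal F_Q)>2\delta.
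\end{equation}

\emph{Removing the remaining samples.} Let $U$ consist of the $h\in U_0$ for which $F_h$ vanishes on $\mathcal F_Q$ and at every $b/m_j$ within $2\delta$ of $\mathcal F_Q$ with $m_j\le M'$. By \eqref{eq:fourier}, \eqref{eq:leak} and $0\in\mathcal F_Q$, the space $U$ is hidden up to $M'$.

It remains to count the conditions. Suppose $0<|b/m-a/q|\le2\delta$ with $q\le Q$. Then $bq\equiv v\pmod m$ for an integer $v$ with $0<|v|\le2\delta qm$. This is impossible if $m\le M$. For larger $m$, the integer $v$ must be a multiple of $g=\gcd(q,m)$, and each such $v$ gives $g$ values of $b$ modulo $m$. So each $q$ contributes at most $4\delta qm$ points, and each $m$ at most $4\delta Q^2m\le16\phi\delta m$. Consequently
\[
\dim U\ge\frac{\phi\delta k}3-\phi-\frac{16\phi\delta k}{100}\ge\frac{\phi\delta k}8\ge\frac{ck^2}{M^2\log k}.\qedhere
\]
\end{proof}

\subsection{Optimality of the Three Designs}

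\begin{theorem}[Lower bound on the mean modulus]\label{thm:lower}
Fix $\varepsilon$, let $k$ be large, and let $2\le W\le k^{1/20}$. Every $W$-accurate residue protocol satisfies:
\begin{enumerate}
\item[(a)] $\mb\ge c\sqrt k/W$;
\item[(b)] $\mb\ge c\sqrt{k\log k}/W$, if its design is coprime;
\item[(c)] $\mb\ge c\,\Phi(W)$, if its design is uniform and coprime.
\end{enumerate}
\end{theorem}

\begin{proof}
(a, b) Suppose that the moduli up to $M'$ sum to at most $k/2$. The zero-sum vectors in the common kernel of their matrices $A_m$ then form a hidden subspace of dimension at least $k/2-1$. We can always take $M'=\sqrt{k/2}$. Pairwise-coprime moduli have distinct least prime factors, so only $O(M'/\log M')$ of them are at most $M'$. For a coprime design we can therefore take $M'=c\sqrt{k\log k}$. Now apply Lemma~\ref{lem:hidden}.

(c) We may assume $\mb\le\sqrt k\log k$, since otherwise the claim holds. Put $R_0=W\log^2k$, $R_{i+1}=R_i^6$ and $M_i=R_i\sqrt k$. We claim that whenever $M_{i+1}\le k$, the moduli in $(M_i,M_{i+1}]$ sum to more than $k/100$. Suppose not. Since $M_i\le k^{7/12}$, Lemmas~\ref{lem:gaps} and~\ref{lem:hidden} give
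\[
\mb\ge\frac{c}{(R_i^2\log k)^2}\cdot\frac{R_i^6\sqrt k}{W}\ge c\sqrt k\log^2k,
\]
which contradicts the assumption.

The number of these disjoint intervals is $\lfloor\log_6X\rfloor$, where $X=\log k/(2\log R_0)$. Write $\zeta=\log k/\log W\in[20,\log_2k]$. Then $1/X=2/\zeta+4\log\log k/\log k$, so $X\ge\max(6,\sqrt\zeta)$ for large $k$. There are thus at least $\frac14\log_6\zeta$ intervals, and
\[
T\ge ck\log\zeta.
\]
Uniformity gives $T=\ell\,\mb$, and hence $\ell\ge k^{1/3}$. By coprimality, $T$ is at least the sum of the first $\ell$ primes, so $\mb\ge c\,\ell\log\ell\ge c\,\ell\log k$. Multiplying by $\mb$,
\[
\mb^2\ge c\,T\log k\ge c\,k\log k\log\zeta.\qedhere
\]
\end{proof}

A protocol with overhead below $2$ also has overhead at most $2$. So Theorems~\ref{thm:upper}--\ref{thm:lower} and Eq.~\eqref{eq:bits} establish Table~\ref{tab} for every fixed $W>1$.

\begin{remark}[The earlier condition-number bound]
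Theorems~3 and~4 of~\cite{arcolezi} would give constant overhead for $\ell=\lceil\sqrt{k/\log k}\rceil$ primes in $[k/(20\ell),20k/\ell]$. Such a design has $\mb=O(\sqrt{k\log k})$, which Theorem~\ref{thm:lower}(c) rules out. Those two statements therefore cannot both hold in the stated generality. In the Gershgorin argument there, the collision count $T^\star$ bounds one off-diagonal entry of the Gram matrix, whereas a row sum is needed. We use neither statement, and this does not contradict the experiments in~\cite{arcolezi}.
\end{remark}

\section{Conclusion}

At fixed privacy and constant overhead $W>1$, the best moduli for MSS cost $\Theta(\sqrt{k\log k\log\log k})$ expected bits, for unbiased estimation or $n\ge k^4$. Using residues accounts for the factor $\sqrt k$, coprimality for $\sqrt{\log k}$, and the uniform index for $\sqrt{\log\log k}$. We leave open the leading constants, the case of growing $\varepsilon$, and biased estimation with fewer users.

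\appendix

\section{Construction of Thin Layers}\label{app:layer}

\paragraph{Setting.}
Let $r\ge1$ be an integer and let $K\ge300k$ be a multiple of $4r$. Starting anywhere, cut $\mathbb R/\mathbb Z$ into $K$ equal half-open \emph{cells}. Group them into \emph{windows} of $4r$ consecutive cells. The next lemma is a discrete inequality of Logvinenko--Sereda type (compare~\cite{kov}).

\begin{lemma}[Sampling with gaps]\label{lem:sampling}
If a finite set $X$ meets at least $2r$ cells of every window, then $\sum_{\theta\in X}|F_h(\theta)|^2\ge ke^{-7r}\|h\|^2$ for all $h\in\mathbb C^k$.
\end{lemma}

\begin{proof}
Write $F=F_h$, and fix a window $I$, of length $\delta=4r/K$. Using every second occupied cell, choose $\theta_1<\dots<\theta_r$ in $X\cap I$ with $|\theta_i-\theta_j|\ge|i-j|/K$. Interpolate $F$ at these points by a polynomial of degree less than $r$. On $I$, the absolute values of the Lagrange basis polynomials sum to at most
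\[
\sum_{i=1}^r\frac{(4r)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(8r)^{r-1}}{(r-1)!}\le(8e)^r.
\]
The interpolation error is at most $\frac{\delta^r}{r!}\sup_I|F^{(r)}|\le(4e/K)^r\sup_I|F^{(r)}|$. Hence
\[
\int_I|F|^2\le2\delta(8e)^{2r}\sum_{i=1}^r|F(\theta_i)|^2+2(4e/K)^{2r}\,\delta\sup_I|F^{(r)}|^2.
\]
As in~\cite{gallagher}, use $\delta\sup_I|g|^2\le\int_I|g|^2+2\delta\int_I|gg'|$ with $g=F^{(r)}$, and sum over the windows. By~\eqref{eq:fourier}, the error terms total at most
\[
2(8\pi ek/K)^{2r}(1+4\pi k\delta)\|h\|^2\le2\cdot16^{-r}(1+r)\|h\|^2\le\tfrac14\|h\|^2.
\]
So $\sum_{\theta\in X}|F(\theta)|^2\ge\frac{3K}{32r}(8e)^{-2r}\|h\|^2$. Finally, $r(8e)^{2r}\le e^{7r}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Take $r=\lceil(\log\mu)/70\rceil$, and let $K$ be a multiple of $4r$ in $[300k,301k]$. Say that a prime $p\in\mathcal P(M)$ \emph{hits} an arc if the arc contains a multiple of $1/p$. Since $M\le k^{0.9}$, windows are shorter than $1/(2M)$. So each prime hits at most one cell of each window.

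\emph{Most cells are hit often.} For uniform $\theta$, let $X_p$ indicate that $p$ hits $[\theta,\theta+1/K)$. Then $X_p=g_p(p\theta)$, where $g_p$ is the indicator of an arc of length $p/K$. Its Fourier coefficients satisfy $|\hat g_p(a)|\le1/(\pi|a|)$. For distinct primes $p,q$, the only frequencies shared by $X_p$ and $X_q$ are multiples of $pq$. Therefore
\[
|\operatorname{Cov}(X_p,X_q)|\le\sum_{a\ne0}\frac1{\pi^2a^2pq}=\frac1{3pq}.
\]
Thus $\sum_pX_p$ has mean $\nu=\sum_pp/K=\Theta(\mu)$ and variance at most $\nu+1$. Taking $C$ large in the hypothesis ensures $\nu\ge600u$. Call a cell \emph{poor} if fewer than $\nu/2$ primes hit it. By Chebyshev's inequality, we can fix the starting point of the cells so that at most $8K/\nu$ of them are poor.

\emph{Thinning.} Put each prime into $\mathcal S$ independently with probability $600u/\nu$. Call a cell \emph{full} if at least $u$ primes of $\mathcal S$ hit it. A cell that is not poor expects at least $300u$ such primes. By the Chernoff bound, it fails to be full with probability at most $e^{-300/8}$. Within a window these events are independent, because they involve disjoint sets of primes.

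Call a window \emph{bad} if it has fewer than $2r$ full cells. A window without poor cells is bad with probability at most
\[
2^{4r}e^{-75r}\le e^{-70r}\le1/\mu.
\]
The expected number of bad windows is therefore at most $8K/\nu+K/\mu=O(k/\mu)$. Also $\E\sum_{p\in\mathcal S}p=600uK$. By Markov's inequality, we can fix $\mathcal S$ so that neither quantity exceeds three times its bound.

\emph{Counting eigenvalues.} In each bad window, fix $2r$ points in distinct cells. The vectors $h$ for which $F_h$ vanishes at all these points form a subspace of codimension $O(rk/\mu)=O(k\mu^{-0.9})$. Take $h$ in this subspace. In each full cell, select a point $b/p$ with $p\in\mathcal S$ at which $|F_h|$ is smallest. Let $X$ consist of the fixed points and the selected points. By~\eqref{eq:fourier} and Lemma~\ref{lem:sampling},
\[
\sum_{p\in\mathcal S}h^*B_ph\ge\frac u{2M}\sum_{\theta\in X}|F_h(\theta)|^2
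\ge\frac{uk}{2M}e^{-7r}\|h\|^2\ge\frac{uk}{2e^7M}\,\mu^{-0.1}\|h\|^2.
\]
The Courant--Fischer theorem now gives the claim.
\end{proof}

\section{Bands of Consecutive Integers}\label{app:band}

\begin{proof}[Proof of Lemma~\ref{lem:band}(ii)]
Let $0<\gamma\le1/64$ with $\gamma M\ge2$, and put $Q=\lfloor\gamma M\rfloor$. By~\eqref{eq:fourier}, $h^*Hh=\int|F_h|^2d\sigma$, where $\sigma$ places mass $1/(Mm)$ at $b/m$ for each $M<m\le2M$ and $b\in[m]$.

\emph{Mass of an arc.} Let $I=[a/q,a'/q')$ be an arc between neighbors in $\mathcal F_Q$, so that $|I|=1/(qq')$. Integers $y\ge1$ and $z\ge0$ give distinct pairs $(b,m)=(ya+za',yq+zq')$ with $b/m\in I$. Rounding real $y,z>0$ to $(\lceil y\rceil,\lfloor z\rfloor)$ changes $s=yq+zq'$ by at most $Q$. Comparing the sum with an integral,
\[
\sigma(I)\ge\frac1{qq'}\int_{M+Q}^{2M-Q}\frac{s\,ds}{M(s+Q)}\ge(1-3\gamma)|I|.
\]

\emph{Long arcs.} Let $E$ be the union of the arcs longer than $\gamma/k$. The larger denominator of any arc exceeds $Q/2$. So the smaller denominator $q$ of a long arc is below $2k/(\gamma Q)$, and the arc has length at most $2/(qQ)$. Each $q$ arises from at most $2q$ arcs. Hence $|E|\le8k/(\gamma Q^2)\le32/(\gamma^3\mu)$.

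\emph{Short arcs.} On every other arc, $|I|\inf_I|F_h|^2\ge\int_I|F_h|^2-(2\gamma/k)\int_I|F_hF_h'|$. Summing and using~\eqref{eq:fourier},
\[
h^*Hh\ge(1-3\gamma)\Bigl((1-4\pi\gamma)\|h\|^2-\int_E|F_h|^2\Bigr)\ge(1-16\gamma)\|h\|^2-h^*Yh.
\]
Here $Y\succeq0$ is defined by $h^*Yh=\int_E|F_h|^2$, so $\Tr Y=k|E|$. Taking $\gamma=1/64$ gives $N(H,1/2)\le4|E|=O(1/\mu)$. Taking $\gamma=\mu^{-1/4}/64$ gives $\Delta(H)\le16\gamma+|E|=O(\mu^{-1/4})$. Both choices satisfy $\gamma M\ge\sqrt k/64\ge2$.
\end{proof}

\end{document}
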